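# A tight lower bound for a greedy long-step interior point algorithm on linear programs with bounded central path curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** The long-step algorithm of E.-Nagy and Varga reduces the duality gap of a linear program with $n$ variables by the factor $e^{-L}$ in $O(\sqrt nL)$ iterations. We show that this bound is attained even when the central path is easy to follow. For fixed parameters $\beta,\tau\le1/8$ and every large even $n$, we construct a problem with real data whose Sonnevend curvature is at most 3 everywhere. From a nearly central starting point, the algorithm needs $\Omega(\sqrt nL)$ iterations on this problem whenever $C\log n\le L\le c\sqrt n$, for suitable constants $C,c>0$. From the same point, the Mizuno–Todd–Ye algorithm needs only $O(L)$ iterations. So does the long-step algorithm itself if its step length is capped at a prescribed value below an explicit threshold, which is $0.858\ldots$ for $\tau=1/8$.

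**Keywords** Linear optimization · Interior point algorithms · Wide neighbourhood · Lower bounds · Curvature of the central path

## 1 Introduction

We study the number of iterations that a long-step interior point algorithm needs on the linear programming (LP) pair

$$
\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad
\max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge\mathbf 0\},\tag{1}
$$

where $A$ has $n$ columns and full row rank. The task is to reduce the duality gap by the factor $e^{-L}$. Thus $L$ measures accuracy, not encoding length.

Ai and Zhang [1] obtained the bound $O(\sqrt nL)$ in a wide neighbourhood by giving separate step lengths to two parts of the Newton direction. E.-Nagy and Varga [6] combined this idea with Darvay's algebraic equivalent transformation [4] for $\varphi(t)=t-\sqrt t$, and proved the same bound. Their algorithm is greedy: it takes the longest step, up to length 1, that ends in the neighbourhood. Its observed iteration counts are small, which suggests looking for a better bound, at least when the central path is well behaved.

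Such bounds exist in narrow neighbourhoods. Sonnevend, Stoer and Zhao [14] introduced the curvature

$$\kappa(\mu)=\|\mu\,\dot{\mathbf x}(\mu)\dot{\mathbf s}(\mu)\|^{1/2}$$

of the central path, which is always $O(\sqrt n)$. The integral $\int\kappa(\mu)\,d\mu/\mu$ governs the iteration count of predictor-corrector methods [16], including the Mizuno–Todd–Ye (MTY) algorithm [8, 9]. Allamigeon et al. [3] gave another algorithm whose complexity is controlled by the shape of the path.

Lower bounds are also known. Todd and Ye [15] showed that several long-step algorithms can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [5] constructed central paths with $\sqrt n$ sharp turns, up to logarithmic factors. Mut and Terlaky [11] proved that a variant of the MTY algorithm can need $n^{1/2-\epsilon}$ iterations for a constant reduction. Allamigeon et al. [2] obtained exponentially many iterations for exponentially large $L$. The last three results all work by bending the central path.

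We prove a lower bound of the exact order $\sqrt nL$ for the algorithm of [6] on problems with $\kappa\le3$. It holds for fixed $\beta,\tau\le1/8$, large even $n$ and $C\log n\le L\le c\sqrt n$. Hence no bound of the form $O(L+\int\kappa\,d\mu/\mu)$ holds for this algorithm, and it can be slower than the MTY algorithm by a factor of order $\sqrt n$. To our knowledge, no published example shows such a separation. The long steps themselves cause the slowdown. For $\tau=1/8$, lowering the largest permitted step from 1 to $0.85$ brings the count on our problems down to $O(L)$.

The construction borrows three ideas. Newton steps reduce a degenerate complementarity product only by a factor of about $1/4$, as in the work of Monteiro and Wright [10]. A dissipative element can be imitated for a long time by many lossless oscillators; see [13]. Finally, Powell [12] used a polygon with many edges to slow down Karmarkar's algorithm.

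Products, quotients and functions of vectors are taken componentwise, and $\mathbf e$ is the all-one vector. We write $\mathbf p^+=\max\{\mathbf p,\mathbf 0\}$ and $\mathbf p^-=\min\{\mathbf p,\mathbf 0\}$. The norm $\|\cdot\|$ is Euclidean, and $\imath=\sqrt{-1}$. A prime on a variable denotes its value after a step, and $\Delta$ denotes its change.

Section 2 describes the algorithm. Section 3 constructs the problems, analyses the iterates and ends with the main theorem. Section 4 discusses the scope of the result.

## 2 The greedy long-step algorithm

At a strictly feasible point, let $\mu=\mathbf x^T\mathbf s/n$ and $\mathbf v=\sqrt{\mathbf{xs}/(\tau\mu)}$. We treat two transformations together:

$$
\mathbf p=\frac{2(\mathbf v-\mathbf v^2)}{2\mathbf v-\mathbf e}\quad\text{for }\varphi(t)=t-\sqrt t,\qquad
\mathbf p=\mathbf v^{-1}-\mathbf v\quad\text{for }\varphi(t)=t.
$$

The *step of length* $\alpha$ adds to the current point the solution of

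$$
A\Delta\mathbf x=\mathbf 0,\qquad A^T\Delta\mathbf y+\Delta\mathbf s=\mathbf 0,\qquad
\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\tau\mu\mathbf v(\alpha\mathbf p^-+\mathbf p^+).\tag{2}
$$

**Definition 1** Fix $\underline\alpha>0$ and $\bar\alpha\in(0,1]$. A *greedy run with cap* $\bar\alpha$ is an infinite sequence of strictly feasible points, linked by steps (2), such that

- (G1) every point satisfies $\mathbf v>\mathbf e/2$ and $\|\mathbf p^+\|\le1$;
- (G2) every step satisfies $\underline\alpha/\sqrt n\le\alpha\le\bar\alpha$;
- (G3) $\alpha=\bar\alpha$ whenever that step leads to a strictly feasible point with $\mathbf v'\ge\mathbf e$.

Algorithm 1 of [6] uses $\varphi(t)=t-\sqrt t$. It takes the largest $\alpha\le1$ for which the new point is strictly feasible with $\mathbf v'>\mathbf e/2$ and $\|(\mathbf p')^+\|\le\beta$. By [6, Lemma 11], the value $\alpha=\sqrt{\beta\tau/n}$ is always admissible when $\beta,\tau\le1/8$. With its stopping test removed, the algorithm therefore produces a greedy run with cap 1. For large $n$, restricting its search to $\alpha\le\bar\alpha$ gives a greedy run with cap $\bar\alpha$.

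Put $\mathbf w=\mathbf{xs}$, $\boldsymbol\omega=\mathbf w/\mu$, $\boldsymbol\xi=\Delta\mathbf x/\mathbf x$ and $\boldsymbol\sigma=\Delta\mathbf s/\mathbf s$. The last equation of (2) becomes

$$
\xi_i+\sigma_i=\begin{cases}\alpha(R(\omega_i)-1),&\omega_i\ge\tau,\\ R(\omega_i)-1,&\omega_i<\tau,\end{cases}\tag{3}
$$

where $R(\omega)=1/(2\sqrt{\omega/\tau}-1)$ for $\varphi(t)=t-\sqrt t$, and $R(\omega)=\tau/\omega$ for $\varphi(t)=t$.

On $(\tau/4,\infty)$, both functions are analytic, decrease to 0 and satisfy $\omega R(\omega)\ge\tau$. On $[\tau,\infty)$, the function $\omega R(\omega)$ is nondecreasing and $\omega\,dR/d\omega$ is bounded. Define

$$\rho=R(1),\qquad\gamma=-\frac{dR}{d\omega}(1).$$

Then $\tau\le\rho$ and $0<\gamma\le\rho$. **We assume throughout that $\rho<1/4$.** This means $\tau<4/25$ for the first transformation and $\tau<1/4$ for the second. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $\varphi,\tau,\underline\alpha,\bar\alpha$ and may change from line to line.

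**Lemma 1** *Consider a step satisfying (G2) from a point satisfying (G1), and let $\mathbf g=\mathbf e+\boldsymbol\xi+\boldsymbol\sigma$. Then*

*(a) $\tau/\omega_i\le g_i\le3$ and $\mu'=\mathbf w^T\mathbf g/n$;*

*(b) $\|\boldsymbol\xi\|^2+\|\boldsymbol\sigma\|^2\le C\alpha^2n$;*

*(c) $w_i'\le\max\{w_i,\mu\}$, and $\mathbf x'\le4\mathbf x$ if the new point is positive.*

*Proof* By (G1), $R(\omega_i)-1=p_i/v_i\le2$. The number $\omega_ig_i$ is either $\omega_iR(\omega_i)$ or a convex combination of it with $\omega_i\ge\tau$. This gives the bounds on $g_i$.

The orthogonality $\sum w_i\xi_i\sigma_i=0$ gives the formula for $\mu'$, and also

$$\sum w_i(\xi_i^2+\sigma_i^2)=\sum w_i(g_i-1)^2\le\alpha^2n\mu+\tau\mu.$$

Since $w_i\ge\tau\mu/4$, part (b) follows from (G2).

Finally, $x_i'/x_i+s_i'/s_i=1+g_i\le4$, so $w_i'\le w_i(1+g_i)^2/4$. This is at most $w_i$ if $\omega_i\ge\tau$, and at most $4\tau\mu\le\mu$ otherwise. ∎

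## 3 The new family of problems

### 3.1 Construction

We work in the self-dual form; compare [7]. Let $n=2N$. Suppose that $\mathcal L\subset\mathbb R^N\times\mathbb R^N$ is an affine space of dimension $N$ whose directions all satisfy $\Delta\mathbf x^T\Delta\mathbf s=0$. By polarization, exchanging the two halves maps its direction space onto the orthogonal complement.

Hence there is a pair (1) whose primal equations define $\mathcal L$ and whose dual equations define the set of slacks $\{(\mathbf s,\mathbf x):(\mathbf x,\mathbf s)\in\mathcal L\}$. A positive point of $\mathcal L$ gives the primal vector $(\mathbf x,\mathbf s)$ and the dual slack $(\mathbf s,\mathbf x)$, in which every product $x_is_i$ occurs twice. By uniqueness, central points have this symmetric form and Newton steps preserve it. We may therefore work with the $N$ pairs $(x_i,s_i)$.

Our pairs are of three kinds, with the following informal roles.

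- The *pump* is a single pair $(x_\star,s_\star)$.
- The *bulk* forces $s_\star\approx x_\star$. By (3), a step of length 1 then multiplies $x_\star s_\star$ by about $1/4$ or more, and a typical product by $\rho<1/4$. The pump thus gains weight and drives the iterates away from the central path.
- The *traps* are polygons with $\Theta(\sqrt n)$ short edges. The central path avoids these edges. A heavy pump drags the iterates along them, and only a bounded number can be passed in one step.

**Parameters.** We choose, in this order and each in terms of the preceding ones, a small $h$ with $1/h\in\mathbb N$, large integers $G$ and $\Gamma$, a large $\Lambda$, a small $\eta$, and a large $N$. A constant $C_\Gamma$ may also depend on $h,G,\Gamma$. A constant $C_\Lambda$ may depend on $\Lambda$ as well.

We write $o(1)$ for a quantity that the choice of $\Lambda,\eta,N$ makes as small as we wish in terms of $h,G,\Gamma$, uniformly over the iterates considered. Examples are $C_\Gamma/\sqrt\Lambda$ and $C_\Lambda\sqrt\eta$.

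Let $K$ be the largest integer with $K\le\eta\sqrt N$ and $K\equiv N\pmod2$. Then $B=N-1-K(2\Gamma K+1)$ is odd, and $B\ge N/2$. For $1\le j\le(B-1)/2$, put

$$T_j=jh-1/h,\qquad\lambda_j=e^{-T_j},\qquad z_j=\imath\lambda_j,\qquad c_j=\sqrt{h\lambda_j/(\pi B)}.$$

The last $T_j$ exceeds $KG+1/h$. Let $\mathcal T=\{j:T_j\in\{G,2G,\dots,KG\}\}$.

**Variables.** The bulk consists of $\mathbf x_{\mathcal B},\mathbf s_{\mathcal B}\in\mathbb R^B$. Their Fourier coefficients are

$$\hat x_j=\frac1B\sum_{i=0}^{B-1}(\mathbf x_{\mathcal B})_i\,e^{-2\pi\imath ij/B},$$

and likewise $\hat s_j$. Trap $j\in\mathcal T$ consists of the pairs $(x_{ji},s_{ji})$ with $|i|\le\Gamma K$. Put

$$d_i=1+2K|i|+i^2,\qquad S=\sum_{|i|\le\Gamma K}\frac1{d_i}\in[1,2],\qquad\tilde\Lambda=\frac{\sqrt\pi\Lambda}h.$$

We use the linear forms

$$a=x_\star,\qquad\nu=\hat s_0,\qquad y_j=-\tilde\Lambda\operatorname{Im}\hat x_j,\qquad f_j=\imath\,\frac{\tilde\Lambda K}B\sum_i\frac{i\,s_{ji}}{d_i}\qquad(j\in\mathcal T),$$

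and set $f_j=0$ for $j\notin\mathcal T$. Sums over $j$ run over $1\le j\le(B-1)/2$, or over $\mathcal T$ for trap quantities.

**Equations.** The space $\mathcal L$ is defined by

$$d_ix_{ji}=x_{j0}-2iKy_j+2K|i|+i^2\qquad(j\in\mathcal T,\ i\ne0),\tag{4}$$

$$\sum_i\frac{s_{ji}}{d_i}=S\nu\quad(j\in\mathcal T),\qquad\hat x_0=1-\frac SB\sum_j(x_{j0}-1),\tag{5}$$

$$\hat s_j=z_j\hat x_j-c_ja-f_j\quad\Bigl(1\le j\le\frac{B-1}2\Bigr),\qquad s_\star=2B\sum_jc_j\operatorname{Re}\hat x_j.\tag{6}$$

The *starting point* is determined by

$$a=\nu=1,\qquad x_{j0}=s_{ji}=1,\qquad\hat x_j=c_j/(1+z_j).$$

**Lemma 2** *The space $\mathcal L$ has dimension $N$, and its directions satisfy $\Delta\mathbf x^T\Delta\mathbf s=0$. It contains the line on which the pump is $(0,0)$ and every other pair is $(1,\nu)$, $\nu\in\mathbb R$.*

*Proof* Substitution shows that the line lies in $\mathcal L$. By (4) and (5),

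$$\sum_i(x_{ji}-1)s_{ji}=(x_{j0}-1)S\nu+2B\operatorname{Re}\bigl(\overline{\hat x_j}f_j\bigr).$$

By Parseval's identity, (5) and (6),

$$(\mathbf x_{\mathcal B}-\mathbf e)^T\mathbf s_{\mathcal B}=-S\nu\sum_j(x_{j0}-1)-x_\star s_\star-2B\sum_j\operatorname{Re}\bigl(\overline{\hat x_j}f_j\bigr).$$

Adding these identities gives $x_\star s_\star+\sum_{i\ne\star}(x_i-1)s_i=0$ on $\mathcal L$. This is the required identity for directions measured from the point $\nu=0$ of the line. It implies $\dim\mathcal L\le N$. Since (4)–(6) are $N$ real equations, equality holds. ∎

### 3.2 The central path

The MTY algorithm [8] starts an iteration with $\|\boldsymbol\omega-\mathbf e\|\le1/4$. It follows the affine scaling direction as long as this norm is at most $1/2$. One corrector step then restores the bound $1/4$ without changing $\mu$.

**Proposition 1** *The problem satisfies $\kappa(\mu)\le3$ for all $\mu>0$. Started at a point of $\mathcal L$ in its neighbourhood, the MTY algorithm reduces the gap by an absolute constant factor in every iteration.*

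*Proof* Take a positive point of $\mathcal L$ with $\|\boldsymbol\omega-\mathbf e\|\le1/4$. Put $q_\star=0$ and $q_i=\sqrt{\mu x_i/s_i}$ for $i\ne\star$. Lemma 2 gives $x_\star s_\star+\sum_{i\ne\star}(x_i-1)(s_i-\mu)=0$, which can be written as

$$\sum_{i\ne\star}\sqrt{\omega_i}\,\frac{(q_i-1)^2}{q_i}=\omega_\star+\sum_{i\ne\star}(1-\sqrt{\omega_i})^2.$$

Thus $\|\mathbf q-\sqrt{\boldsymbol\omega}\|$ is bounded by an absolute constant. At a central point the right side is 1, so $q_i<3$ and $\|\mathbf q-\mathbf e\|\le2$.

The affine scaling direction has $\boldsymbol\xi+\boldsymbol\sigma=-\mathbf e$. Put $\mathbf{dx}=\sqrt{\boldsymbol\omega}\boldsymbol\xi$ and $\mathbf{ds}=\sqrt{\boldsymbol\omega}\boldsymbol\sigma$. Adding $\mu$ times the direction of the line shows that $\mathbf{dx}\perp\mathbf{ds}+\mathbf q$. Hence $\|\mathbf{dx}\|\le\|\mathbf q-\sqrt{\boldsymbol\omega}\|$, and

$$\|\mathbf{dx}\,\mathbf{ds}\|\le\|\mathbf{dx}\|\bigl(\|\sqrt{\boldsymbol\omega}\|_\infty+\|\mathbf{dx}\|\bigr)$$

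is bounded by an absolute constant. At a central point the bound is 6. Counting each product twice gives $\kappa^2\le6\sqrt2<9$.

A predictor step of length $t$ has $\mu'=(1-t)\mu$ and $\|\mathbf w'-\mu'\mathbf e\|\le(1-t)\mu/4+Ct^2\mu$. Therefore all $t$ up to an absolute constant are admissible. ∎

### 3.3 Analysis of the iterates

We use $\ell=\log(1/\nu)$ as *time* and call $\Delta\ell$ the *duration* of a step. The weight of the pump is measured by

$$W=\frac{a^2}\nu,\qquad\delta=\sqrt{\frac W{hB}},\qquad Y=\Lambda\delta,\qquad Y_j=Ye^{-|\ell-T_j|/2}.$$

As we shall see, $\delta$ controls the displacement of the bulk and $Y_j$ controls $y_j$.

Let $\Sigma=\{z\ne0:|\arg z|\le3\pi/4\}$. On this sector $|\nu+z|\ge c(\nu+|z|)$. Put $\chi(z)=(1+|z|/\nu)^{-1/4}$.

**Lemma 3** *Let $a>0$ and $0\le\ell\le KG$. Suppose that*

$$U_j=\frac{c_ja\,(t+V(z_j))+\nu\delta\epsilon_j}{\nu+z_j},$$

*where $t$ is real, $|t|\le M$, $\sum|\epsilon_j|\le\epsilon$, and $V$ is a real rational function with $|V|\le M\chi$ on $\Sigma$. Then*

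*(a) $\sum|U_j|\le C\delta(M+\epsilon)$;*

*(b) $\bigl|2B\sum c_j\operatorname{Re}U_j-at\bigr|\le Ca(hM+\epsilon)$;*

*(c) $\tilde\Lambda|U_j|\le CMY_j+CY\epsilon/h$;*

*(d) $|\tilde\Lambda\operatorname{Im}U_j+tY_j|\le CMY_je^{-(\ell-T_j)/4}+CY\epsilon/h$ if $\ell\ge T_j$.*

*Proof* The definitions give

$$\frac{c_ja}{\max\{\nu,\lambda_j\}}=\frac{Y_j}{\tilde\Lambda}=\frac{h\delta}{\sqrt\pi}e^{-|\ell-T_j|/2}.$$

This proves (a) and (c). For (d), use also $1/(\nu+z_j)=-\imath\lambda_j^{-1}(1+O(\nu/\lambda_j))$.

In (b), the terms $\epsilon_j$ contribute at most $Ca\epsilon$, because $Bc_j\nu\delta/|\nu+z_j|\le Ca$. The remaining sum is $ah\sum_j\Phi(T_j)$, where

$$\Phi(T)=\frac t{\pi\cosh(T-\ell)}+\frac{2\lambda}\pi\operatorname{Re}\frac{V(\imath\lambda)}{\nu+\imath\lambda},\qquad\lambda=e^{-T}.$$

The first term has integral $t$ over $\mathbb R$. The second has integral 0 by Cauchy's theorem, since the real rational function $V(z)/(\nu+z)$ has no pole in the closed right half-plane and is $O(|z|^{-5/4})$ there.

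Cauchy's estimate on the disc of radius $\lambda/2$ about $\imath\lambda$ gives $|\Phi|+|d\Phi/dT|\le CMe^{-|T-\ell|/4}$. The Riemann sum therefore differs from the integral by at most $CM(h+e^{-1/(4h)})\le CMh$. ∎

**Corollary 1** *The starting point is positive and satisfies $\|\mathbf w-\mathbf e\|\le Ch$.*

*Proof* Apply Lemma 3 with $t=1$, $V=0$ and $\epsilon=0$. We get $s_\star=1+O(h)$ and $\sum|\hat x_j|\le C\delta$, where $\delta=(hB)^{-1/2}$. Since $\mathbf s_{\mathcal B}=2\mathbf e-\mathbf x_{\mathcal B}$, the bulk products are $1+O(\delta^2)$. Also $|x_{ji}-1|\le|y_j|$. Outside the pump, the squared deviations thus sum to at most $CB\delta^4+C_\Lambda K\delta^2=o(1)$. ∎

Now fix a greedy run from the starting point, with $\bar\alpha\ne4\rho$. Put $P_j=\nu\hat x_j+\hat s_j$. For a step, define $r$, $\theta$ and the residuals $\psi_j$ by

$$r=1-\theta=\nu'/\nu,\qquad\nu\Delta\hat x_j+\Delta\hat s_j=-\theta\hat s_j-\alpha\gamma P_j+\psi_j.\tag{7}$$

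Let $\bar Y$ be the largest value of $Y$ up to the current iterate. The iterate is *early* if $\bar Y\le\Gamma^{-4}$, and *late* otherwise. Put

$$D=\max_{j\in\mathcal T,\ i\ne0}|s_{ji}/\nu-1|,\qquad Z=\bar Y+\frac1{\sqrt\eta K}.$$

An initial part of the run is *regular* if its steps satisfy

$$
\begin{gathered}
|\theta-\alpha(1-\rho)|\le h\alpha,\qquad\Bigl|\frac{\Delta a}a+\frac\alpha2(1-R(W))\Bigr|\le\sqrt h\,\alpha,\\
\|\psi\|_1\le\alpha\nu\delta/\sqrt\Lambda,\qquad\alpha=\bar\alpha\ \text{ if }Y\le\Gamma^{-4},
\end{gathered}\tag{H1}
$$

and its iterates satisfy

$$Y\le\sqrt\Gamma,\qquad\|f\|_1\le\nu\delta/\sqrt\Lambda,\qquad w_{ji}\le\Gamma^3\nu,\qquad D\le Z/h\ \text{ if early}.\tag{H2}$$

The starting point alone is regular. We shall prove by induction that regularity lasts until time $KG$.

**Lemma 4** *There is a constant $c_0\in(0,1/4]$ such that every step satisfying (H1) and starting with $W\ge1$ has the following properties.*

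*(a) $\frac34\alpha\le\theta\le(1-\rho/2)\alpha$ and $\frac34\alpha\le\Delta\ell\le C\alpha$.*

*(b) $-\frac34\Delta\ell\le\Delta\log a\le-c_0\Delta\ell$, and hence $|\Delta\log Y|\le(\frac12-c_0)\Delta\ell$.*

*(c) If $\alpha=\bar\alpha>4\rho$, then $\Delta\log Y\ge c_0\Delta\ell$. If $\alpha\le\rho$ and $Y\ge1$, then $Y'\le Y$.*

*Throughout a regular part of the run, $W\ge1$, $\delta\ge B^{-1/2}$ and $\bar Y\le C_\Gamma Y$. Its late iterates satisfy $\delta\ge1/C_\Lambda$. If $\bar\alpha<4\rho$, all its iterates are early.*

*Proof* Part (a) follows from $\rho<1/4$. Since $0<R(W)\le\rho$, we have

$$r^{3/4}\le1-9\alpha/16\le a'/a\le1-\alpha/3,$$

which gives (b). By (H1),

$$\frac{W'}W=\frac{1-\alpha+\alpha R(W)+\alpha^2(1-R(W))^2/4+O(\sqrt h\,\alpha)}{1-\alpha+\alpha\rho}.\tag{8}$$

The first claim of (c) follows because $R+\alpha(1-R)^2/4\ge\alpha/4$. The second follows because $R(W)=o(1)$ when $Y\ge1$.

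Initially $W=1$ and $Y=o(1)$. Suppose that $\bar\alpha>4\rho$. Then $Y$ increases whenever $Y\le\Gamma^{-4}$, and otherwise it drops by at most a constant factor in one step. By induction, $Y\ge\min\{\bar Y,c\Gamma^{-4}\}$, and the remaining claims follow.

Suppose that $\bar\alpha<4\rho$. By (8), $W$ decreases whenever it exceeds a constant, so $W\le C$. All iterates are then early and all steps have length $\bar\alpha$. For such a step, the quadratic term in (8) dominates the error term. Since $WR(W)\ge\rho$, the inequality $W\ge1$ is preserved. ∎

In Lemmas 5–9, *the run is regular up to the current iterate, and $\ell\le KG$*. A superscript $(l)$ refers to an earlier iterate or to the step leaving it. By Lemma 4(a), sums weighted by $\alpha^{(l)}$ can be compared with integrals over time.

**Lemma 5** *There is a real rational function $\Pi$ with $|\Pi|\le Ca\chi$ on $\Sigma$ such that*

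$$P_j=c_j\Pi(z_j)+E_j,\qquad\|E\|_1=o(1)\nu\delta.$$

*Moreover,*

$$s_\star=(1+O(h))a,\quad\sum|\hat x_j|\le C\delta,\quad\sum|\hat s_j|\le C_\Gamma\nu\delta,\quad|y_j|\le CY_j+o(1)Y.\tag{9}$$

*Proof* Put $F_j=c_ja+f_j$. By (6) and (7),

$$\hat x_j=\frac{P_j+F_j}{\nu+z_j},\qquad P_j'=(r-\alpha\gamma)P_j+\theta\nu(\hat x_j-\hat x_j')+\psi_j.\tag{10}$$

Eliminate $\hat x_j$ and $\hat x_j'$. With $z=z_j$ and $q=(r\nu+z)/(\nu+z)$, this gives

$$P_j'=m(z)P_j+\frac{\theta\nu}{\nu+z}(qF_j-F_j')+q\psi_j,\qquad m(z)=r+\frac{\theta^2\nu z}{(\nu+z)^2}-\alpha\gamma q.\tag{11}$$

Initially $P_j=0$.

For $z\in\Sigma$, put $\zeta=\min\{\nu/|z|,|z|/\nu\}$. Then $q=r+O(\zeta)$ if $|z|\le\nu$, and $q=1+O(\zeta)$ otherwise. Also $-h\le r-\alpha\gamma\le r(1-\alpha\gamma)$, and $r\ge\rho/2$. Consequently

$$|m(z)|\le r\exp(-\gamma\alpha+C\alpha\zeta).$$

The sum of $\alpha\zeta$ over all steps is at most $C$, since $\zeta=\exp(-|\ell+\log|z||)$. Therefore a term that enters (11) in step $l$ reaches the current iterate multiplied by a factor of modulus at most

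$$C\,\frac\nu{\nu^{(l)}}\,e^{-c(\ell-\ell^{(l)})}.\tag{12}$$

Let $\Pi(z)$ solve (11) with initial value 0, with $a$ in place of $F_j$, and without $\psi_j$. Lemma 4(b) gives $a^{(l)}\le a(\nu^{(l)}/\nu)^{3/4}$, so

$$|\Pi(z)|\le C\nu\sum_l\frac{\alpha^{(l)}a^{(l)}}{\nu^{(l)}+|z|}\le Ca\nu^{1/4}\int_\nu^\infty\frac{u^{-1/4}\,du}{u+|z|}\le Ca\chi(z).$$

The remainder $E$ is generated by $f$ and $\psi$. By (H1), (H2), (12) and $\bar Y\le C_\Gamma Y$, we get $\|E\|_1\le C_\Gamma\nu\delta/\sqrt\Lambda$.

By Lemma 3(a), the whole source term of (11) in any step has $\ell_1$-norm at most $C\alpha\nu\delta$. The same argument thus gives $\|P\|_1\le C_\Gamma\nu\delta$. To obtain (9), apply Lemma 3 to (10) with $t=1$ and $V=\Pi/a$, and use $\hat s_j=P_j-\nu\hat x_j$. ∎

In particular, $|y_j|\le CY\le\Gamma$ and $\sum|y_j|\le C_\Lambda\delta$. We next examine the traps. Put $X_{ji}=d_ix_{ji}$, and let $i_j$ minimize $X_{ji}$ over $i$.

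**Lemma 6** *(a) We have $X_{ji_j}\le C_\Gamma$, $X_{ji}\ge c(1+(i-i_j)^2)$ and $|i_j|\le2K|y_j|$. If $|y_j|\le1/2$, then $i_j=0$ and $X_{ji}\ge K|i|+i^2$.*

*(b) We have $|\hat x_0-1|\le\delta$ and $|\mu/\nu-1|\le C_\Gamma\delta$.*

*Proof* By (4), the second differences of $X_{ji}$ in $i$ are at least 2. Hence

$$X_{ji}\ge X_{ji_j}+|i-i_j|(|i-i_j|-1).\tag{13}$$

Equation (5) says that $\sum_iw_{ji}/X_{ji}=S\nu$. Thus

$$\Gamma^{-3}\le\sum_iX_{ji}^{-1}\le C\bigl(X_{ji_j}^{-1}+X_{ji_j}^{-1/2}\bigr),$$

and $X_{ji_j}\le C_\Gamma$. The bound on $|i_j|$ and the claims for $|y_j|\le1/2$ follow from (4) and $X_{ji_j}\le X_{j0}$.

Equation (4) also gives $x_{j0}\le C_\Gamma+K^2y_j^2$. Since $K/B\le C\eta\delta$, equation (5) yields $|\hat x_0-1|\le C_\Lambda\eta\delta\le\delta$. At an early iterate we moreover have

$$|x_{ji}-1|\le|y_j|+C_\Gamma/K\le CZ\quad(i\ne0),\qquad\eta^2Z\le C_\Lambda\sqrt\eta\,\delta.\tag{14}$$

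To compare $\mu$ with $\nu$, we estimate $\sum|w_i-\nu|$. By (9), the pump and the bulk contribute at most $C_\Gamma\delta N\nu$. The traps contribute at most $C_\Gamma\eta^2N\nu$ at a late iterate. At an early iterate they contribute at most $C_\Gamma(K+\eta^2NZ)\nu$, by (H2) and (14). Both bounds are below $\delta N\nu$, which proves (b).

Finally, $X_{ji}\ge w_{ji}/(S\nu)\ge c$ by (G1) and (b). Together with (13), this completes (a). ∎

For $\mathbf u\in\mathbb R^B$, let $\|\mathbf u\|_F=|\hat u_0|+2\sum_j|\hat u_j|$. This norm dominates $\|\mathbf u\|_\infty$ and is submultiplicative, with $\|\mathbf e\|_F=1$. By (9) and Lemma 6,

$$\|\mathbf x_{\mathcal B}-\mathbf e\|_F+\|\mathbf s_{\mathcal B}/\nu-\mathbf e\|_F+|\nu/\mu-1|\le C_\Gamma\delta=o(1).\tag{15}$$

At an early iterate, a *trial step* means the step of length $\bar\alpha$. At a late iterate, it means any step allowed by (G2). We do not assume that its endpoint is positive. Put $Q=\|\Delta\mathbf x_{\mathcal B}\|_F/\delta$. Averaging Lemma 1(b) over the bulk gives the preliminary bounds

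$$|\theta|\le C\alpha,\qquad|\Delta y_j|\le C_\Lambda\alpha.\tag{16}$$

The next lemma shows that the traps have little effect on the bulk.

**Lemma 7** *Every trial step has the following properties.*

*(a) If $|y_j|\le1/2$, then $\sigma_{j0}=-\theta+o(1)$, $|\Delta x_{j0}|\le C_\Gamma$, and $|\xi_{ji}|\le2|\Delta y_j|+C_\Gamma/K$ for $i\ne0$.*

*(b) $\|f\|_1\le C_\Lambda\sqrt\eta\,\nu\delta$ and $\|\Delta f\|_1+\nu|\Delta\hat x_0|\le C_\Lambda\sqrt\eta\,\nu\delta(\alpha+Q)$.*

*Proof* (a) Recall that $|\xi_i+\sigma_i|\le2$. By (4) and Lemma 6(a),

$$|\Delta x_{j0}|\le C_\Gamma(2+|\sigma_{j0}|),\qquad|\xi_{ji}|\le2|\Delta y_j|+|\Delta x_{j0}|/K\quad(i\ne0).$$

Hence $|\sigma_{ji}|\le C_\Lambda(1+|\sigma_{j0}|)$. By (5), $-\theta$ is the average of the $\sigma_{ji}$ with weights $w_{ji}/(S\nu X_{ji})$. The indices $i\ne0$ have total weight at most $C_\Gamma(\log K)/K$. Therefore $|\sigma_{j0}+\theta|\le o(1)(1+|\sigma_{j0}|)$, and (a) follows.

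(b) First let the iterate be late. By (5),

$$\sum_i\frac{i\,s_{ji}}{d_i}=i_jS\nu+\sum_i\frac{i-i_j}{X_{ji}}w_{ji},\qquad
\sum_i\frac{i\,\Delta s_{ji}}{d_i}=-i_jS\theta\nu+\sum_i\frac{i-i_j}{X_{ji}}w_{ji}\sigma_{ji}.$$

By Lemma 6(a), the sum $\sum_i(i-i_j)^2/X_{ji}^2$ is always at most $C$, and it is at most $C/K$ if $|y_j|\le1/2$. At most $C_\Lambda$ traps have $|y_j|>1/2$, so the total over all traps is at most $C_\Lambda$. Also $\sum|i_j|\le C_\Lambda K$. The Cauchy–Schwarz inequality and Lemma 1(b) now give

$$\|f\|_1\le C_\Lambda\eta\nu,\qquad\|\Delta f\|_1\le C_\Lambda\eta\alpha\nu.$$

Next, $\Delta x_{j0}=\Delta X_{ji_j}+2i_jK\Delta y_j$, so

$$\sum_j|\Delta x_{j0}|\le C_\Gamma\sqrt K\|\boldsymbol\xi\|+C_\Lambda K^2\alpha\le C_\Lambda\eta\alpha B.$$

Since $\delta\ge1/C_\Lambda$, these bounds imply (b).

Now let the iterate be early, so that $\alpha=\bar\alpha$ and $Z\le2\Gamma^{-4}\le h^2$. For $i\ne0$, (H2), (3), (14) and part (a) give

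$$s_{ji}/\nu=1+O(Z/h),\qquad\Delta s_{ji}/\nu=-\alpha(1-\rho)+O(Z/h+|\Delta y_j|).$$

The constant terms cancel in $f_j$ and $\Delta f_j$, because $\sum_i i/d_i=0$. As $\sum_i|i|/d_i\le\Gamma$, we obtain

$$\|f\|_1\le C_\Lambda\eta^2\nu Z,\qquad\|\Delta f\|_1\le C_\Lambda\eta^2\nu(Z+\delta Q).$$

Part (a) gives $|\Delta\hat x_0|\le C_\Gamma K/B\le C_\Gamma\eta\delta$. Now (14) proves (b). ∎

**Lemma 8** *Every trial step satisfies*

$$Q\le C\alpha,\qquad|\theta-\alpha(1-\rho)|\le C_\Gamma\alpha\delta,\qquad\|\psi\|_1\le C_\Gamma\alpha\nu\delta^2,$$

$$\xi_\star,\ \sigma_\star=-\frac\alpha2(1-R(W))+O(h\alpha),\qquad|\Delta y_j|\le\alpha\,(CY_j+o(1)Y).$$

*There is a constant $M_0\le C$ such that $\ell\ge T_j+M_0$ and $Y_j\ge4$ imply $y_j\ge2$ and $\Delta y_j\le-\alpha$.*

*Proof* By (15), the bulk falls under the first case of (3). Thus

$$\Delta\mathbf s_{\mathcal B}=\mathbf s_{\mathcal B}\bigl(\alpha(R(\boldsymbol\omega_{\mathcal B})-\mathbf e)-\Delta\mathbf x_{\mathcal B}/\mathbf x_{\mathcal B}\bigr).$$

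Since $\|\cdot\|_F$ is submultiplicative, (15) allows us to expand in power series:

$$\nu\Delta\mathbf x_{\mathcal B}+\Delta\mathbf s_{\mathcal B}=-\alpha\bigl(1-R(\nu/\mu)\bigr)\mathbf s_{\mathcal B}-\alpha\gamma(\nu\mathbf x_{\mathcal B}+\mathbf s_{\mathcal B}-2\nu\mathbf e)+\mathbf u,$$

where $\|\mathbf u\|_F\le C_\Gamma\nu\delta^2(\alpha+Q)$. The zeroth Fourier coefficient gives the first bound below. Comparing the other coefficients with (7) then gives the second:

$$|\theta-\alpha(1-\rho)|\le C_\Gamma\delta(\alpha+Q),\qquad\|\psi\|_1\le C_\Gamma\nu\delta^2(\alpha+Q).\tag{17}$$

By (6) and (7),

$$(\nu+z_j)\Delta\hat x_j=c_ja\xi_\star-\theta\hat s_j-\alpha\gamma P_j+\Delta f_j+\psi_j.$$

The sequence $\hat s_j=P_j-\nu\hat x_j$ has a representation as in Lemma 5, with $\Pi-\nu(a+\Pi)/(\nu+z)$ in place of $\Pi$. By (16), (17) and Lemma 7(b), Lemma 3 therefore applies to $U_j=\Delta\hat x_j$ with

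$$t=\xi_\star,\qquad M=|\xi_\star|+C\alpha,\qquad\epsilon=o(1)(\alpha+Q).$$

Lemma 3(a) and the bound on $\Delta\hat x_0$ give $Q\le C(|\xi_\star|+\alpha)$. Lemma 3(b) and (9) then give

$$\sigma_\star=\xi_\star+O(h)(|\xi_\star|+\alpha).$$

On the other hand, $\omega_\star=(1+O(h))W$, so (3) gives $\xi_\star+\sigma_\star=-\alpha(1-R(W))+O(h\alpha)$. Solving these two relations proves the formulas for $\xi_\star$ and $\sigma_\star$, and hence $Q\le C\alpha$. The other bounds follow from (17) and Lemma 3(c).

For the last claim, note that $\xi_\star\le-\alpha/3$. If $M_0$ is a sufficiently large constant, Lemma 3(d) applied to $\hat x_j$ and $\Delta\hat x_j$ gives $y_j\ge Y_j/2$ and $\Delta y_j\le-\alpha Y_j/4$. ∎

We can now tell when the algorithm takes long steps and when it takes short ones. Put $\Omega_j=\max\{2,\max_iw_{ji}/\nu\}$, so that $\Omega_j\le\Gamma^3$. Call trap $j$ *open* if $Y_j\le c_1/\Omega_j$, where $c_1$ is a sufficiently small constant of the same kind as $c$.

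**Lemma 9** *The step actually taken has the following properties.*

*(a) If all traps are open, then $\alpha=\bar\alpha$. This applies whenever $Y\le\Gamma^{-4}$, so the actual step is always a trial step.*

*(b) If some trap has $\ell\ge T_j+M_0$ and $Y_j\ge4$, then $\alpha\le C_\Gamma/K$.*

*(c) Always $\Omega_j'\le e^{\Delta\ell}\Omega_j$. If $Y_j\le c_1$, then $\Omega_j'\le\max\{\Omega_j,C\}$.*

*Proof* If $Y_j\le c_1$, then $|y_j|\le1/2$. Lemmas 7 and 8 then give, for every trial step,

$$|\xi_{ji}|\le CY_j+o(1)\quad(i\ne0),\qquad\sigma_{j0}=-\theta+o(1).\tag{18}$$

(a) Consider the trial step of length $\bar\alpha$, and put $\bar r=1-\bar\alpha(1-\rho)<1$. The bulk carries a fraction $1-o(1)$ of the gap, so Lemma 1(a) gives $\mu'=(\bar r+o(1))\mu$. By (G3), it suffices to show that every new pair is positive with product at least $\tau\mu'$.

- In the bulk, $x_i'/x_i=1+o(1)$ and $s_i'/s_i=\bar r+o(1)$. Hence $w_i'=(1+o(1))\mu'$.
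- For the pump, both ratios are at least $1/2-O(h)$. Hence $w_\star'\ge(1/4-O(h))\mu\ge\tau\mu'$.
- For a trap pair with $i\ne0$, the ratios are $1+\xi_{ji}$ and $g_{ji}-\xi_{ji}$. Here $g_{ji}\ge\tau/(2\Omega_j)$ and $|\xi_{ji}|\le Cc_1/\Omega_j$. Both ratios are positive, and $w_{ji}'\ge(1-Cc_1)\tau\mu\ge\tau\mu'$.
- For $i=0$, the ratios are $g_{j0}+1-\bar r+o(1)$ and $\bar r+o(1)$. Hence $w_{j0}'/\mu'\ge(1-o(1))\bigl(\tau+\tau(1-\bar r)/4\bigr)\ge\tau$.

(b) By Lemma 8, $2\le y_j\le\Gamma$. By (4), $i_j$ is then a nearest integer to $K(y_j-1)$, and $X_{j,i_j+1}\le X_{ji_j}+2\le C_\Gamma$. By Lemma 1(c), both of these values remain in $(0,C_\Gamma]$ after the step. Their difference changes by $-2K\Delta y_j$. Thus $\alpha\le|\Delta y_j|\le C_\Gamma/K$.

(c) The first claim follows from Lemma 1(c). That lemma also handles the pairs whose $w_{ji}/\nu$ is below a constant. For the second claim, it thus suffices to show $w_{ji}'\le rw_{ji}$ when $R(\omega_{ji})\le\rho/4$.

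Put $t=\alpha(1-R(\omega_{ji}))$. Then $t\le\alpha$ and $t-\theta\ge\alpha\rho/4$. For $i\ne0$, (18) gives $|\xi_{ji}|\le\rho/4$, so

$$w_{ji}'/w_{ji}=1-t-\xi_{ji}(t+\xi_{ji})\le1-t+\alpha\rho/4\le r.$$

For $i=0$, write $\sigma_{j0}=-\theta+\epsilon$ with $\epsilon=o(1)$. Then

$$w_{j0}'/w_{j0}=r-r(t-\theta)+\epsilon(2\theta-t)-\epsilon^2\le r.\qquad∎$$

Let $H_j$ be the total duration of the steps so far that started with $Y_j>c_1$. Repeated use of Lemma 9(c) gives

$$\Omega_j\le Ce^{H_j}.\tag{19}$$

**Proposition 2** *The run is regular up to and including its first iterate with $\ell>KG$.*

*Proof* Suppose that the run is regular up to an iterate with $\ell\le KG$. Lemmas 8 and 9(a), with $\delta\le\sqrt\Gamma/\Lambda$, give (H1) for the next step. Hence Lemma 4(a)–(c) applies to this step. We verify the four parts of (H2) at its endpoint.

*The bound on $Y$.* If $Y\le\Gamma^{1/4}$, then $Y'\le CY\le\sqrt\Gamma$. Otherwise Lemma 4(b) implies $\ell\ge M_0+G$, because the initial value of $Y$ is $o(1)$. Some trap then has $M_0\le\ell-T_j\le M_0+G$, and for this trap

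$$Y_j\ge\Gamma^{1/4}e^{-(M_0+G)/2}\ge4.$$

Lemma 9(b) gives $\alpha\le\rho$, and Lemma 4(c) gives $Y'\le Y$.

*The bound on $f$.* Lemmas 7(b) and 8 give $\|f'\|_1\le C_\Lambda\sqrt\eta\,\nu\delta\le\nu'\delta'/\sqrt\Lambda$.

*The trap products.* Since $Y\le\sqrt\Gamma$, the inequality $Y_j>c_1$ requires $|\ell-T_j|\le\log\Gamma+C$. By (19), $\Omega_j'\le C\Gamma^2\le\Gamma^3$.

*The bound on $D$.* If the new iterate is early, then $\alpha=\bar\alpha$ and $D\le Z/h\le h$. Put $q=s_{ji}/\nu$ with $i\ne0$. By (3), (14), (15) and Lemmas 7(a) and 8,

$$q'=\frac{q\,(1-\alpha+\alpha R(q))}{1-\alpha+\alpha\rho}+O(Z).$$

The displayed function of $q$ fixes 1, and its derivative there is $1-\alpha\gamma/(1-\alpha+\alpha\rho)\in[0,1)$. Hence $D'\le(1-c)D+CZ\le Z/h\le Z'/h$.

This completes the induction. By (G2) and Lemma 4(a), the time eventually exceeds $KG$. ∎

### 3.4 Complexity on the new problems

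**Theorem 1** *Let $\varphi(t)=t-\sqrt t$ and $0<\tau<4/25$, or let $\varphi(t)=t$ and $0<\tau<1/4$. Fix $\underline\alpha>0$ and two caps with*

$$0<\alpha_-<4\rho<\alpha_+\le1.$$

*There are constants $C,c>0$ with the following property. For every sufficiently large even $n$, there are a problem (1) with $n$ variables and a strictly feasible point with $\|\mathbf{xs}/\mu-\mathbf e\|\le1/4$ such that $\kappa\le3$ on the whole central path. For every $L$ with $C\log n\le L\le c\sqrt n$, reducing the gap from this point by the factor $e^{-L}$ takes*

*(a) at least $c\sqrt nL$ iterations in every greedy run with cap $\alpha_+$;*

*(b) at most $CL$ iterations in every greedy run with cap $\alpha_-$;*

*(c) at most $CL$ iterations of the MTY algorithm.*

*Proof* Each parameter of the construction only has to be sufficiently small or large, so one choice serves both caps. Proposition 1 and Corollary 1 give the claims on the curvature and the starting point, as well as (c). For small $c$, we have $L+C\le KG$. Up to time $KG$, the ratio $\mu/\nu$ lies in $[1/2,2]$.

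With cap $\alpha_-$, all iterates up to time $KG$ are early. Every step has length $\alpha_-$ and duration at least $3\alpha_-/4$. This proves (b).

Now take the cap $\alpha_+$. Interpolate $\log Y$ linearly in time between the iterates, and write $Y(\ell)$ for the result. Let $M_1\le C$ bound the duration of a step. Put $M_2=M_0+M_1+1$ and $J=\lfloor(L-2)/G\rfloor$. Iterates with $\ell\le JG$ have not yet achieved the required reduction.

Call a trap with $T_j<JG$ *strong* if $Y(T_j)\ge4e^{M_2}$, and *weak* otherwise. Let $J_s$ be the number of strong traps.

*Each strong trap costs many iterations.* By Lemma 4(b), it has $Y_j\ge4$ throughout the time interval $[T_j+M_0,T_j+M_2]$. The first iterate in this interval is at distance at least 1 from its right end. By Lemma 9(b), the interval therefore contains at least $K/C_\Gamma$ iterates. For $G>M_2$, these intervals are disjoint and lie in $[0,JG]$. Thus at least $J_sK/C_\Gamma$ iterations are needed.

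*A constant fraction of the traps is strong.* For a weak trap, Lemma 4(b) gives

$$Y_j\le4e^{M_2}e^{-c_0|\ell-T_j|}.$$

Hence $H_j\le C$, and $\Omega_j\le C$ by (19). A weak trap is therefore open unless $|\ell-T_j|\le C$. Crucially, this constant does not depend on $G$ or $\Gamma$.

By (H2), every trap is open unless $|\ell-T_j|\le C_\Gamma$. In particular, all traps with $T_j\ge JG$ are open until time $JG-C_\Gamma$.

Let $H$ be the total duration of the steps that start in $[0,JG]$ and are shorter than $\alpha_+$. Lemma 9(a) gives

$$H\le CJ+C_\Gamma(J_s+1).$$

During these steps, $\log Y$ decreases at rate at most $1/2$. During all other steps, it increases at rate at least $c_0$. Since $Y\le\sqrt\Gamma$ and $Y(0)=\Lambda/\sqrt{hB}$, we obtain

$$\log n\ge\log\frac{Y(JG)}{Y(0)}\ge c_0JG-H\ge(c_0G-C)J-C_\Gamma(J_s+1).$$

Choose $G$ so large that $c_0G-C\ge2$. If $J\ge\log n$ and $n$ is large, it follows that $J_s\ge J/C_\Gamma$.

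The run therefore needs at least $JK/C_\Gamma$ iterations. The parameters $h,G,\Gamma,\Lambda,\eta$ do not depend on $n$ or $L$, so $J=\Theta(L)$ and $K=\Theta(\sqrt n)$. This proves (a). ∎

**Corollary 2** *Fix $0<\beta,\tau\le1/8$ and $0<\alpha_-<4\sqrt\tau/(2-\sqrt\tau)$. For every sufficiently large even $n$, there are a problem with $\kappa\le3$ and a starting point with $\|\mathbf{xs}/\mu-\mathbf e\|\le1/4$ on which, for $C\log n\le L\le c\sqrt n$, Algorithm 1 of [6] takes $\Theta(\sqrt nL)$ iterations. With its step length capped at $\alpha_-$, it takes $\Theta(L)$ iterations.*

*Proof* Apply Theorem 1 with $\underline\alpha=\sqrt{\beta\tau}$ and $\alpha_+=1$, noting that $\rho=\sqrt\tau/(2-\sqrt\tau)$.

By [6, Lemma 8], the step of length $\sqrt{\beta\tau/n}$ multiplies the gap by at most

$$1-\sqrt{\beta\tau/n}\,\Bigl(\tfrac89(1-\tau)-\sqrt{\beta\tau}\Bigr).$$

The new gap is nonincreasing in $\alpha$, so the greedy algorithm takes $O(\sqrt nL)$ iterations. Conversely, Lemma 1(a) gives $\mu'\ge\tau\mu$, so every greedy run takes $\Omega(L)$ iterations. ∎

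The last two bounds hold on every problem. Thus $\sqrt n$ is the largest order by which a fixed cap on the step length can speed up this algorithm.

## 4 Conclusion

For $\beta,\tau\le1/8$, the bound $O(\sqrt nL)$ of E.-Nagy and Varga cannot be improved in the range $C\log n\le L\le c\sqrt n$, even for nearly central starting points and central paths of bounded curvature. Their neighbourhood does not penalize large complementarity products. Greedy steps can let one product grow until it drives the iterates into obstacles that the central path avoids.

The result has several limits. It is asymptotic and its constants are large, so it does not conflict with the small iteration counts reported in [6]. The $O(L)$ bound for the capped algorithm is proved only for our problems. We have not treated $\varphi(t)=\sqrt t$ or the case $\rho\ge1/4$. It remains open whether every cap below $4\rho$ guarantees $O(L)$ iterations from a central starting point on all problems of bounded curvature.
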